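\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\relu}{ReLU}

\title{Spherical harmonics are near-optimal features for\\ two-layer neural networks with any activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Kolmogorov width of two-layer neural networks on the sphere, with constants that depend on neither the dimension, the activation, nor the size of the weights. The first $2m$ spherical harmonics always have at most twice the worst-case squared error of the best $m$ fixed features. This strengthens a spectral characterization of Wu and Long, whose two sides differ by a dimension-dependent factor. Their argument also needs the kernel eigenvalues to be ordered by degree, and we show that their statement can fail otherwise. Our proof averages neurons over a cone of weights and biases, which makes the spectrum monotone for every activation. As applications, we find the order of the width for ReLU$^\alpha$ jointly in $m$ and the dimension $d$, and the optimal dimension-free exponent for arctan, tanh, sigmoid, softplus and SiLU. We also show that weights of size $d^\eta$, $\eta>1/2$, force superpolynomially many features for every non-polynomial activation of polynomial growth. The last two results answer conjectures of Wu and Long.
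\end{abstract}

\noindent\textbf{Keywords:} Kolmogorov width, two-layer neural network, spherical harmonics, orthogonal polynomials, curse of dimensionality

\section{Introduction}

A neural network adapts its features to the target function, while a linear method fixes them in advance. Since the work of Barron \cite{barron}, this difference has been a standard explanation for the strength of neural networks in high dimension. To measure it, one has to know how well the best fixed features perform. We study that question for two-layer networks with an arbitrary activation.

Let $d\ge2$, let $\tau$ be the uniform distribution on $\bS^{d-1}$, and let $\sigma:\RR\to\RR$ be a locally bounded Borel function. For $r>0$, let $\cN^r$ be the uniform closure of the networks
\[
x\mapsto\sum_j c_j\sigma(w_j^Tx+b_j),\qquad \sum_j|c_j|\le1,\quad \|w_j\|_2+|b_j|\le r .
\]
Networks of width $m$ approximate each member of $\cN^r$ with squared error $O(1/m)$, uniformly in $d$ \cite{barron}. The corresponding error of the best linear method is $\omega_m(\cN^r)$, where
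\[
\omega_m(\mathcal F)=\inf_{\dim V\le m}\ \sup_{f\in\mathcal F}\ \dist_{L^2(\tau)}(f,V)^2
\]
is the squared Kolmogorov width.

Lower bounds for sigmoidal activations go back to \cite{barron,ks}. Siegel and Xu \cite{sx} obtained the sharp rate in $m$ for ReLU$^\alpha$ in fixed dimension. The closest work to ours is that of Wu and Long \cite{wl}, who treat general activations and track the dimension. They consider the kernels
\[
k^{(\gamma,b)}(x,x')=\EE_{v\sim\tau}\big[\sigma(\gamma v^Tx+b)\,\sigma(\gamma v^Tx'+b)\big].
\]
Let $\Lambda_r(m)$ be the supremum, over $\gamma+|b|\le r$, of the trace that remains after removing the $m$ largest eigenvalues. Their main theorem \cite[Section 5]{wl} states that
\begin{equation}\label{eq:wl}
\Lambda_r(m)\le\omega_m(\cN^r)\lesssim q(d,r)\,\Lambda_r(m),\qquad q(d,r)=\sup_{k\ge1}\frac{\Lambda_r(k)}{\Lambda_r((d+1)k)} .
\end{equation}

This leaves two problems. First, $q(d,r)$ has order $d^s$ when $\Lambda_r(m)$ has order $m^{-s}$. Second, the proof of the lower bound orders the eigenvalues by size, while the proof of the upper bound orders them by the degree of the spherical harmonic. These orders already differ for ReLU. We show in Proposition~\ref{prop:counter} that the upper bound in \eqref{eq:wl} can fail by a power of $m$. A characterization for all activations therefore needs a stronger lower bound.

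\subsection{Overview of our contributions}

Let $M_n$ be the dimension of the space of polynomials of degree at most $n$ on $\bS^{d-1}$. Let $E_n^r$ be the worst-case squared error of approximating one admissible neuron by polynomials of degree less than $n$. Computing $E_n^r$ is a problem of approximation in one variable. Our main result, Theorem~\ref{thm:main}, gives for all $\sigma$, $d$ and $r$
\begin{equation}\label{eq:intro}
\Big(1-\frac m{M_n}\Big)E_n^r\ \le\ \omega_m(\cN^r)\ \le\ E_n^r\qquad\text{if } M_{n-1}\le m<M_n .
\end{equation}
The lower bound holds for every pair $m,n$, and its factor is asymptotically best possible.

In spectral terms, define $\Lambda_r^\circ$ like $\Lambda_r$, but with the eigenvalues ordered by degree. Then
\[
\Lambda_r^\circ(2m)\le2\,\omega_m(\cN^r),\qquad \omega_{2m}(\cN^r)\le2\,\Lambda^\circ_r(m).
\]
No assumption on the spectrum is needed, and no factor depends on $d$. We apply the theorem in three settings.

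\begin{itemize}
\item For ReLU$^\alpha$, Theorem~\ref{thm:relu} gives matching bounds with constants depending only on $\alpha$. For large $m$ the width has order $r^{2\alpha}d^{-2\alpha-1/2}m^{-(2\alpha+1)/(d-1)}$.
\item For the usual activations that are analytic in a strip of maximal half-width $\delta$, Theorem~\ref{thm:exponent} determines the supremum of the exponents $\beta$ with $\omega_m(\cN^r)\le\mathrm{poly}(d)\,m^{-\beta}$. It equals $1$ exactly when $r\le\delta$, and has order $\delta/r$ otherwise. Wu and Long obtained the exponent $\min(1/2,r^{-2})$ for arctan and conjectured dimension-free rates for other smooth activations.
\item For every non-polynomial activation of polynomial growth and $C\sqrt d\le r\le d$, Theorem~\ref{thm:large} shows that $\omega_m(\cN^r)\ge c\sqrt d/r$ up to $m=2^{cr^2/d}$. Wu and Long proved a weaker bound for arctan and conjectured that it extends.
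\end{itemize}

\subsection{Other related work}

\paragraph*{Average widths.}
Bounding a width from below by the eigenvalues of a covariance operator is Ismagilov's method \cite{ism}; see \cite{mal} for a recent account. Wu and Long apply it to a uniformly random direction $v$. That choice gives the lower bound in \eqref{eq:intro} with $M_n$ replaced by the number $N_n$ of harmonics of degree exactly $n$. The ratio $M_n/N_n$ has order $1+n/d$ and is unbounded. Our main new ingredient is a distribution of neurons that removes this loss.

\paragraph*{Orthogonal ridge polynomials.}
Our distribution lives on a double cone. Orthogonal polynomials on conic surfaces were developed by Xu \cite{xu}, and the orthogonality in Lemma~\ref{lem:cone} belongs to that theory. It is analogous to the orthogonality of ridge polynomials on the disc and the ball \cite{ls,pet}. We give a direct proof of the identity we need.

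\paragraph*{Spectra of neural kernels.}
Bach \cite{bach} computed the eigenvalues for ReLU$^\alpha$ without bias. Li, Mao and Xu \cite{lmx} found their asymptotics for tanh, sigmoid and arctan in fixed dimension. We need estimates that are uniform in the dimension, the degree and the bias. Ghorbani et al.\ \cite{gmmm} showed that certain random feature models behave like polynomial approximation as $d\to\infty$, and Livni et al.\ \cite{lss} approximated sigmoid networks with bounded weights by polynomials. Chen, Long and Wu \cite{clw} relate eigenvalue decay to uniform learning in reproducing kernel spaces.

\section{Preliminaries}

\paragraph*{Notation.}
We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. A subscript lists parameters on which the constant may depend. A \emph{profile} is a bounded Borel function on $[-1,1]$. The admissible profiles are
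\[
\cG_r=\{t\mapsto\sigma(\gamma t+b):\ \gamma\ge0,\ \gamma+|b|\le r\}.
\]
The distance to a subspace is a continuous seminorm. Hence $\cN^r$ has the same widths as the set of neurons $g(v^T\cdot)$ with $g\in\cG_r$ and $v\in\bS^{d-1}$.

\subsection{Legendre polynomials and spherical harmonics}

We use the following classical facts \cite{ah,szego}. The space $\cY_k$ of spherical harmonics of degree $k$ has dimension $N_k$, where $N_0=1$ and $N_k=\frac{2k+d-2}{k}\binom{k+d-3}{d-2}$ for $k\ge1$. For $n\ge1$,
\begin{equation}\label{eq:M}
M_n=\sum_{k=0}^nN_k=\binom{n+d-1}{n}+\binom{n+d-2}{n-1}\le\frac{n+d-1}{d-1}N_n .
\end{equation}
We set $M_{-1}=0$ and $M_0=1$, and define $n(m)$ by $M_{n(m)-1}\le m<M_{n(m)}$. Put $\theta_0=0$ and $\theta_k=k/(2k+d-2)$ for $k\ge1$. The sequences $N_k$ and $\theta_k$ are nondecreasing, and
\begin{equation}\label{eq:theta}
(1-\theta_k)N_k=\theta_{k+1}N_{k+1}=\binom{k+d-2}{d-2}.
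\end{equation}

For $x\sim\tau$, the variable $v^Tx$ has density $\rho_d(t)\propto(1-t^2)^{(d-3)/2}$. We have $\rho_d(0)\asymp\sqrt d$ and $\rho_{d+2}=\frac d{d-1}(1-t^2)\rho_d$. Let $p_k=p_{k,d}$ be the orthonormal polynomials of $\rho_d$ with positive leading coefficients. They have the parity of $k$, satisfy $p_k(\pm1)^2=N_k$, and obey
\begin{equation}\label{eq:rec}
tp_k=a_{k+1}p_{k+1}+a_kp_{k-1},\qquad a_0=0,\quad a_k^2=\theta_k(1-\theta_{k-1}).
\end{equation}
With $\zeta_{k,d}=\big(\frac d{d-1}k(k+d-2)\big)^{1/2}$, the differentiation formulas read
\begin{equation}\label{eq:ladder}
p_{k,d}'=\zeta_{k,d}\,p_{k-1,d+2},\qquad (p_{k-1,d+2}\,\rho_{d+2})'=-\zeta_{k,d}\,p_{k,d}\,\rho_d .
\end{equation}

Write $\hat g_k=\int gp_k\rho_d$, and let $\{Y_{k,j}\}_j$ be an orthonormal basis of $\cY_k$. The Funk--Hecke formula gives
\begin{equation}\label{eq:FH}
g(v^Tx)=\sum_{k\ge0}\frac{\hat g_k}{\sqrt{N_k}}\sum_{j=1}^{N_k}Y_{k,j}(v)Y_{k,j}(x),\qquad \sum_{j=1}^{N_k}Y_{k,j}(v)^2=N_k .
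\end{equation}
The squared distance from $g(v^T\cdot)$ to the polynomials of degree less than $n$ is therefore
\[
E_n(g)=\sum_{k\ge n}\hat g_k^2 .
\]

The kernel $\EE_v[g(v^Tx)g(v^Tx')]$ has eigenvalue $\hat g_k^2/N_k$ on $\cY_k$. Let $\Lambda(m;g)$ be its trace after removing the $m$ largest eigenvalues. Removing instead the $m$ eigenvalues of lowest degree leaves
\[
\Lambda^\circ(m;g)=\frac{M_n-m}{N_n}\,\hat g_n^2+E_{n+1}(g),\qquad n=n(m).
\]
The quantities $\Lambda_r(m)$, $\Lambda_r^\circ(m)$ and $E_n^r$ are the respective suprema over $g\in\cG_r$. Clearly $\Lambda_r(m)\le\Lambda_r^\circ(m)\le E^r_{n(m)}$.

\section{A general result}

For a profile $g$, consider the family
\[
\Phi_g=\big\{x\mapsto g\big(s\,v^Tx\pm(1-s)\big):\ 0\le s\le1,\ v\in\bS^{d-1}\big\}.
\]

\begin{proposition}[Lower bound by polynomial approximation]\label{prop:general}
For every profile $g$ and all $m,n\ge0$,
\[
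\omega_m(\Phi_g)\ge\Big(1-\frac m{M_n}\Big)E_n(g).
\]
\end{proposition}

The proof rests on the next lemma. It computes the spectrum of a random member of $\Phi_g$ and shows that it is nonincreasing in the degree, whatever $g$ is.

\begin{lemma}\label{lem:cone}
Let $s$ have density $(d-1)s^{d-2}$ on $[0,1]$, let $\varepsilon$ be an independent uniform sign, and let $G(t)=g(st+\varepsilon(1-s))$. Then for every $k\ge0$,
\[
\frac{\EE\,\hat G_k^2}{N_k}=\sum_{l\ge k}\frac{(1-\theta_l)\,\hat g_l^2+\theta_{l+1}\,\hat g_{l+1}^2}{M_l}.
\]
\end{lemma}

\begin{proof}
Let $t\sim\rho_d$ be independent of $s$, and put $T=1-s+st$. The vector
\[
(u_1,u_2,u_3)=\Big(\frac{s(1-t)}2,\ \frac{s(1+t)}2,\ 1-s\Big)
\]
has the Dirichlet distribution with parameters $(\frac{d-1}2,\frac{d-1}2,1)$. So $T=1-2u_1$ has density $(1+T)\rho_d(T)$, and $u_2/(1-u_1)$ is independent of $u_1$. By this independence, the conditional expectation given $T$ of a polynomial of degree $j$ in $(u_1,u_2)$ is a polynomial of degree at most $j$ in $T$.

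Let $q_l$ be the orthonormal polynomials of the law of $T$, and define
\[
f_{l,k}(s)=\int q_l(1-s+st)\,p_k(t)\rho_d(t)\dd t .
\]
Expanding $q_l$ in powers of $s(1-t)$ shows that $f_{l,k}\in\operatorname{span}\{s^k,\dots,s^l\}$, and that $f_{l,k}=0$ for $k>l$. We claim that
\begin{equation}\label{eq:flat}
\EE[f_{l,k}(s)f_{l',k}(s)]=\delta_{ll'}\,N_k/M_l\qquad(l,l'\ge k).
\end{equation}

For $k\le j<l$, the function $s^jp_k(t)$ is a polynomial of degree $j$ in $s=u_1+u_2$ and $st=u_2-u_1$. Conditioning on $T$ gives
\[
\EE[s^jf_{l,k}(s)]=\EE[q_l(T)\,s^jp_k(t)]=0 .
\]
This proves \eqref{eq:flat} for $l\ne l'$. For $f=f_{l,k}$ it also gives $\EE[sf'f]=l\,\EE f^2$, because $sf'-lf\in\operatorname{span}\{s^k,\dots,s^{l-1}\}$. Hence
\[
f_{l,k}(1)^2=\int_0^1\big(s^{d-1}f_{l,k}^2\big)'\dd s=\Big(1+\frac{2l}{d-1}\Big)\EE f_{l,k}^2 .
\]
Next, $p_k(t)-p_k(-1)$ is $1+t$ times a polynomial of degree less than $l$. Therefore
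\[
f_{l,k}(1)=\int q_lp_k\rho_d=p_k(-1)\int q_l\rho_d .
\]
Since $p_k(-1)^2=N_k$, the ratio $\EE f_{l,k}^2/N_k$ is the same for all $k\le l$. By Parseval's identity, $\sum_{k\le l}\EE f_{l,k}^2=\EE q_l(T)^2=1$. So the ratio is $1/M_l$, and \eqref{eq:flat} holds.

Expand $g(\pm t)=\sum_lc_l^\pm q_l(t)$ in $L^2((1+t)\rho_d)$. When $\varepsilon=\pm1$, we have $\hat G_k=(\pm1)^k\sum_lc_l^\pm f_{l,k}(s)$, with convergence in mean square. Thus
\begin{equation}\label{eq:cpm}
\frac{\EE\,\hat G_k^2}{N_k}=\sum_{l\ge k}\frac{(c_l^+)^2+(c_l^-)^2}{2M_l}.
\end{equation}

It remains to compute $c_l^\pm$. The integral $\int p_lq_j(1+t)\rho_d$ vanishes unless $j\in\{l,l-1\}$. Call these two values $A_l$ and $B_l$, with $B_0=0$. Then
\[
p_l=A_lq_l+B_lq_{l-1},\qquad (1+t)q_l=A_lp_l+B_{l+1}p_{l+1}.
\]
The first identity gives $A_l^2+B_l^2=\int p_l^2(1+t)\rho_d=1$. The second, at $t=-1$, gives $A_l^2N_l=B_{l+1}^2N_{l+1}$. By \eqref{eq:theta} and induction, $B_l^2=\theta_l$ and $A_l^2=1-\theta_l$. The second identity also gives
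\[
c_l^\pm=(\pm1)^l\big(A_l\hat g_l\pm B_{l+1}\hat g_{l+1}\big).
\]
The cross terms cancel in \eqref{eq:cpm}, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The case $n=0$ is trivial. For $n\ge1$, define $\lambda\in(0,1)$ by
\[
\lambda/N_n=(1-\lambda)\theta_n/M_{n-1}.
\]
Let the random profile $F$ equal $g$ with probability $\lambda$, and equal the profile $G$ of Lemma~\ref{lem:cone} otherwise. Then $\EE\hat F_k^2/N_k=\sum_{l\ge k}\kappa_{l,k}\,\hat g_l^2$, where
\[
\kappa_{l,l}=(1-\lambda)\frac{1-\theta_l}{M_l}+\frac{\lambda}{N_l},\qquad
\kappa_{l,k}=(1-\lambda)\Big(\frac{1-\theta_l}{M_l}+\frac{\theta_l}{M_{l-1}}\Big)\quad(k<l).
\]
For each $l$ we have $\sum_{k\le l}N_k\kappa_{l,k}=1$. The choice of $\lambda$ makes $\kappa_{n,k}$ independent of $k\le n$, so $\kappa_{n,k}=1/M_n$. For $l>n$, monotonicity of $N_l,M_l,\theta_l$ gives $\kappa_{l,l}\le\kappa_{n,n}$, and $\kappa_{l,k}\le1/M_{l-1}$ for $k<l$. Hence
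\begin{equation}\label{eq:kappa}
\kappa_{l,k}\le1/M_n\qquad\text{for all } l\ge n \text{ and } k\le l .
\end{equation}

Now let $V$ be a subspace of dimension at most $m$, with orthogonal projection $P_V$. Put $\nu_k=\sum_j\|P_VY_{k,j}\|^2$, so that $0\le\nu_k\le N_k$ and $\sum_k\nu_k\le m$. Take $v\sim\tau$ independent of $F$. By \eqref{eq:FH},
\[
\EE\dist\big(F(v^T\cdot),V\big)^2=\sum_k(N_k-\nu_k)\frac{\EE\hat F_k^2}{N_k}
=\sum_l\hat g_l^2\Big(1-\sum_{k\le l}\nu_k\kappa_{l,k}\Big).
\]
Every bracket is nonnegative. By \eqref{eq:kappa}, those with $l\ge n$ are at least $1-m/M_n$. Since $F(v^T\cdot)$ always belongs to $\Phi_g$, the proposition follows.
\end{proof}

\section{Approximation of single neurons}\label{sec:single}

This section collects the estimates for one neuron that we need. Their proofs are in Appendix~\ref{app:single}. The first shows that a few extra features turn the average error $\Lambda^\circ(m;g)$ into a bound for every direction.

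\begin{proposition}[Uniform approximability]\label{prop:uniform}
There is an absolute constant $C_0>0$ with the following property. Let $m\ge1$, $0<\epsilon\le1$ and $h=\lceil C_0\epsilon^{-1}d\log(2n(m)/\epsilon)\rceil$. Then some space $V$ of polynomials, of dimension at most $m+h$, satisfies
\[
\dist\big(g(v^T\cdot),V\big)^2\le(1+\epsilon)\Lambda^\circ(m;g)
\]
for all profiles $g$ and all $v\in\bS^{d-1}$.
\end{proposition}

\subsection{Nonsmooth activations}

Let $\relu^\alpha(u)=u^\alpha\mathbf 1_{u>0}$, where $\alpha\ge0$ is an integer. Up to a constant, a bias never makes this neuron harder to approximate.

\begin{proposition}\label{prop:relu}
Let $\sigma=\relu^\alpha$ and $k,n\ge\alpha+1$. Every $g\in\cG_r$ satisfies
\[
\hat g_k^2\lesssim_\alpha r^{2\alpha}\sqrt d\,(k+d)\,[k(k+d)]^{-\alpha-3/2}.
\]
The reverse inequality holds for $g(t)=\sigma(rt)$ when $k-\alpha$ is odd. Consequently,
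\[
E_n^r\asymp_\alpha r^{2\alpha}\sqrt d\,[n(n+d)]^{-\alpha-1/2}.
\]
\end{proposition}

\subsection{Smooth activations}

For analytic profiles, the decay is governed by the recurrence coefficients in \eqref{eq:rec}. For $y>0$, let
\[
F_n(y)=\sum_{k=1}^n\arsinh\frac y{2a_k},\qquad R_y=\{z\in\mathbb C:\ |\mathrm{Re}\,z|\le2+y,\ |\mathrm{Im}\,z|\le y\}.
\]

\begin{proposition}\label{prop:smooth}
Let $n\ge1$ and $0<y<y'$.
\begin{enumerate}
\item[(a)] If $g\in C^n[-1,1]$ and $|g^{(n)}|\le A\,n!$, then $E_n(g)\le2A^2/M_n$.
\item[(b)] If $g$ is holomorphic near $R_{y'}$, then
$\displaystyle E_n(g)^{1/2}\le\frac{2(1+y')}{y'-y}\,e^{-F_n(y)}\max_{R_{y'}}|g|$.
\item[(c)] If $d\ge4$, then $|p_n(z)|\le e^{F_n(y)}$ for $|z|\le y$.
\end{enumerate}
\end{proposition}

Part (c) will show that the exponent obtained from (b) cannot be improved.

\section{Kolmogorov widths of two-layer neural networks}\label{sec:width}

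\begin{theorem}\label{thm:main}
Let $\sigma$ be any locally bounded Borel function, and let $d\ge2$, $r>0$ and $m\ge1$.
\begin{enumerate}
\item[(i)] We have
\[
\sup_{n\ge0}\Big(1-\frac m{M_n}\Big)E_n^r\ \le\ \omega_m(\cN^r)\ \le\ E^r_{n(m)} .
\]
\item[(ii)] For all integers $0\le m_-<m<m_+$,
\[
\Big(1-\frac m{m_+}\Big)\Lambda_r^\circ(m_+)\ \le\ \omega_m(\cN^r)\ \le\ \Big(1-\frac{m_-}m\Big)^{-1}\Lambda_r^\circ(m_-).
\]
\item[(iii)] With $\epsilon$ and $h$ as in Proposition~\ref{prop:uniform}, $\ \omega_{m+h}(\cN^r)\le(1+\epsilon)\Lambda_r^\circ(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g(t)=\sigma(\gamma t+b)$ belong to $\cG_r$. A member of $\Phi_g$ is a neuron with weight norm $\gamma s$ and bias $b\pm\gamma(1-s)$. Since
\[
\gamma s+|b\pm\gamma(1-s)|\le\gamma+|b|\le r,
\]
we have $\Phi_g\subset\cN^r$. Proposition~\ref{prop:general} now gives the lower bound in (i). For the upper bound, use the polynomials of degree less than $n(m)$, which form a space of dimension at most $m$.

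For the lower bound in (ii), take $n=n(m_+)$ in (i), and use $M_n>m_+$ and $E_n^r\ge\Lambda_r^\circ(m_+)$. For the upper bound, let $n=n(m)$. If $m_-<M_{n-1}$, then $\Lambda^\circ(m_-;g)\ge E_n(g)$. Otherwise $n(m_-)=n$, and $(M_n-m_-)/N_n\ge1-m_-/M_n\ge1-m_-/m$. In both cases $\Lambda^\circ(m_-;g)\ge(1-m_-/m)E_n(g)$, and (i) applies.

Part (iii) follows from Proposition~\ref{prop:uniform}, because the space there does not depend on $g$.
\end{proof}

By (i), $E^r_{n(2m)}\le2\omega_m(\cN^r)$. So the first $2m$ spherical harmonics come within a factor $2$ of any $m$ features, even features chosen with knowledge of $\sigma$ and $r$. By (ii), a rate $\Lambda_r^\circ(m)\asymp Am^{-s}$ implies $\omega_m(\cN^r)\asymp_sAm^{-s}$ for $m\ge2$, with no loss of $d^s$.

The factor in (i) is asymptotically sharp. Fix $n\ge2$ and $x\in(0,1)$, take $\sigma(u)=u^n$ and $m=\lfloor xM_n\rfloor$, and let $d\to\infty$. Then $E_{n+1}^r=0$, while $M_{n-1}/M_n$ and $d/M_n$ tend to $0$. Parts (i) and (iii) give $\omega_m(\cN^r)/E_n^r\to1-x$.

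Ordering the eigenvalues by degree is essential.

\begin{proposition}\label{prop:counter}
For $d=3$ and $r=1$, there is a continuous activation such that
\[
\Lambda_1(m)\asymp m^{-3/2}\quad(m\ge1),\qquad\text{but}\qquad\limsup_{m\to\infty}m^{5/4}\,\omega_m(\cN^1)>0 .
\]
In particular $q(3,1)<\infty$, and the upper bound in \eqref{eq:wl} fails.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Such a gap requires very large $m$. Indeed, for $d\ge3$ and $1\le m\le2^d$ we always have
\[
\omega_{32m}(\cN^r)\le2\Lambda_r(m).
\]
To see this, let $n$ be least with $N_n\ge2m$. Removing $m$ eigenvalues removes at most half of $E_n(g)$, so $E_n^r\le2\Lambda_r(m)$. By \eqref{eq:theta}, $(1+\frac{n-1}{d-2})^{d-2}\le N_{n-1}<2^{d+1}\le16^{d-2}$. Hence \eqref{eq:M} gives $M_{n-1}\le16N_{n-1}<32m$, as required.

Our first application is to ReLU$^\alpha$.

\begin{theorem}\label{thm:relu}
Let $\sigma=\relu^\alpha$ and $m\ge\max(M_\alpha,d+1)$. Then
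\[
\omega_m(\cN^r)\asymp_\alpha r^{2\alpha}\cdot
\begin{cases}
d^{-\alpha}\Big(\dfrac{\log(2+d/\log m)}{\log m}\Big)^{\alpha+1/2}, & m\le2^d,\\[3mm]
d^{-2\alpha-1/2}\,m^{-\frac{2\alpha+1}{d-1}}, & m\ge2^d .
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $n=n(m)$, so $n\ge\max(\alpha+1,2)$. Since $N_k$ is nondecreasing, $M_{2n}\ge2M_n-1>2m$. Theorem~\ref{thm:main} gives $\frac12E_{2n}^r\le\omega_m(\cN^r)\le E_n^r$. By Proposition~\ref{prop:relu},
\[
\omega_m(\cN^r)\asymp_\alpha r^{2\alpha}\sqrt d\,[n(n+d)]^{-\alpha-1/2}.
\]
Apply $(A/B)^B\le\binom AB\le(eA/B)^B$ to $\binom{n+d-2}{n-1}\le m<2\binom{n+d-1}{n}$. The choice $B=d-1$ gives $n+d\asymp d\,m^{1/(d-1)}$. The choices $B=n$ and $B=n-1$ give $\log m\lesssim n\log(2+d/n)$, and the reverse inequality when $n\lesssim d$.

If $m\ge2^d$, it follows that $n\gtrsim d$, so $n\asymp d\,m^{1/(d-1)}$. If $m\le2^d$, then $n\lesssim d$, so $n\asymp\log m/\log(2+d/\log m)$. Substitution finishes the proof.
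\end{proof}

For the step function, for example, the lower bound in \cite{wl} has the prefactor $d^{-1}$. The true prefactor for $m\ge2^d$ has order $d^{-1/2}$.

\subsection{Influence of the norms of inner-layer weights}

Suppose first that $|\sigma^{(k)}|\le A\,k!\,r^{-k}$ on $[-r,r]$ for all $k\ge1$. Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:smooth}(a) give
\[
\omega_m(\cN^r)\le2A^2/m .
\]
This removes the factor $d$ from the bound of order $d/m$ in \cite{wl}.

For larger $r$ the exponent deteriorates. For $y>0$, define
\begin{equation}\label{eq:beta}
\beta_*(y)=\inf_{s>0}\ \frac{2}{(1+s)\log(1+s)-s\log s}\int_0^s\arsinh\frac{y(2u+1)}{2\sqrt{u(u+1)}}\dd u .
\end{equation}

\begin{theorem}\label{thm:exponent}
Fix $r>0$, and let $\sigma$ extend holomorphically to the strip $|\mathrm{Im}\,z|<\delta$, where $0<\delta<\infty$.
\begin{enumerate}
\item[(i)] If $0<\beta<\beta_*(\delta/r)$, then $\omega_m(\cN^r)\le Cm^{-\beta}$ for all $m$ and $d$, with $C$ depending only on $\sigma,r,\beta$.
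\item[(ii)] Suppose also that the Taylor series of $\sigma$ at $0$ has radius of convergence exactly $\delta$. If $\beta>\beta_*(\delta/r)$, then no constant $C$ makes $\omega_m(\cN^r)\le Cd^Cm^{-\beta}$ hold for all $m$ and $d$.
\item[(iii)] We have $\min(1,y)\le\beta_*(y)\le\min(1,1.78\,y)$, and $\beta_*(y)<1$ whenever $y<1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exponent}. Both hypotheses hold with $\delta=1$ for arctan, with $\delta=\pi/2$ for tanh, and with $\delta=\pi$ for sigmoid, softplus and SiLU. For these activations, the dimension-free exponent of linear methods matches that of Barron's $O(1/m)$ bound if and only if $r\le\delta$. For entire activations such as GELU, part (i) gives every exponent below $1$, for every $r$.

Finally, we let $r$ grow with $d$. The activation need not be smooth, and it need not resemble a step function or a ReLU.

\begin{theorem}\label{thm:large}
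Suppose that $\sigma$ has at most polynomial growth and is not almost everywhere equal to a polynomial. There are $c,C>0$, depending only on $\sigma$, such that
\[
\omega_m(\cN^r)\ge c\,\frac{\sqrt d}r\qquad\text{whenever}\quad C\sqrt d\le r\le d\quad\text{and}\quad m\le(2d/r)^{c\,r^2/d}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:large}. For $r=d^\eta$ with $1/2<\eta\le1$ and large $d$, we get $\omega_m(\cN^r)\ge c\,d^{1/2-\eta}$ for $m\le2^{cd^{2\eta-1}}$. The corresponding bound in \cite{wl} is $d^{-3}$, for arctan only. For $r>d$, the bound for $r=d$ applies by inclusion.

The range of $m$ is nearly optimal. Suppose that $\sigma$ is holomorphic with polynomial growth in a strip, and that $r=d^\eta$ with $\eta>1/2$. Since $a_k^2\le k/d$, Proposition~\ref{prop:smooth}(b) with $y'=2y=c/r$ gives $E_n^r\le Cr^Ce^{-c'\sqrt{nd}/r}$. Any fixed inverse-polynomial accuracy is thus reached at some $n=O(d^{2\eta-1}\log^2d)$. This requires only $\log m=O(\min\{d^{2\eta-1}\log^3d,\ d\log d\})$.

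\section{Conclusion}

On the sphere, the Kolmogorov width of two-layer networks reduces to weighted polynomial approximation in one variable. The reduction holds for every activation and loses at most a factor $2$ in the squared error and in the number of features. It gives sharp results even when the dimension and the degree grow together. Our argument uses the rotational symmetry of the inputs and the freedom to trade weight norm for bias. We do not know whether comparable universal features exist for other input distributions, such as the uniform distribution on the cube.

\appendix

\section{Missing proofs of Section \ref{sec:single}}\label{app:single}

\subsection{Proof of Proposition \ref{prop:uniform}}

We use the standard combination of a random subspace and a net. Let $n=n(m)\ge1$ and $j=M_n-m-h$. If $j\le0$, take all polynomials of degree at most $n$. Otherwise $1\le j<N_n$. Let $W$ be a uniformly random $j$-dimensional subspace of $\cY_n$, with orthonormal basis $Y_1,\dots,Y_j$, and put $D(v)=\sum_iY_i(v)^2$.

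For fixed $v$, \eqref{eq:FH} shows that $D(v)$ is distributed as $N_nB$ with $B\sim\mathrm{Beta}(\frac j2,\frac{N_n-j}2)$. If $X\sim\chi^2_{N_n}$ is independent of $B$, then $XB\sim\chi_j^2$. Jensen's inequality therefore gives
\[
\EE\, e^{\epsilon D(v)/8}\le(1-\epsilon/4)^{-j/2}.
\]
Take a net $S\subset\bS^{d-1}$ of geodesic radius $\epsilon/(8n)$ with $\log|S|\lesssim d\log(2n/\epsilon)$. Then
\[
\EE\max_SD\le\frac8\epsilon\log\big(|S|(1-\epsilon/4)^{-j/2}\big)\le\frac{j+h}{1-\epsilon/4},
\]
provided $C_0$ is large enough. On each great circle, $D$ is a trigonometric polynomial of degree at most $2n$. By Bernstein's inequality, $\max D\le(1-\epsilon/4)^{-1}\max_SD$. Since $(1-\epsilon/4)^{-2}\le1+\epsilon$, some $W$ satisfies $\max D\le(1+\epsilon)(M_n-m)$.

Let $V$ be the orthogonal complement of this $W$ in the polynomials of degree at most $n$. It has dimension $m+h$, and \eqref{eq:FH} gives
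\[
\dist\big(g(v^T\cdot),V\big)^2=\frac{\hat g_n^2}{N_n}D(v)+E_{n+1}(g)\le(1+\epsilon)\Lambda^\circ(m;g).
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:relu}}

\begin{lemma}\label{lem:sonin}
Let $D\ge4$, $j\ge0$ and $f=p_{j,D}\,\rho_D$. Then $\max f^2\lesssim\sqrt{D(j+D)/(j+1)}$. For even $j$, the value $f(0)^2$ has this order.
\end{lemma}

\begin{proof}
By \eqref{eq:rec} in dimension $D$ and the estimate $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for $x\ge\frac12$,
\[
p_{2i,D}(0)^2=\prod_{l=1}^i\frac{a_{2l-1}^2}{a_{2l}^2}
=\frac{4i+D-2}{D-2}\prod_{l=1}^i\frac{2l-1}{2l}\cdot\frac{2l+D-4}{2l+D-3}
\asymp\sqrt{\frac{i+D}{D(i+1)}} .
\]
As $\rho_D(0)^2\asymp D$, this proves the claim about $f(0)$.

For the maximum we use Sonin's argument \cite[Chapter 7]{szego}. By \eqref{eq:ladder} in dimension $D-2$,
\[
(1-t^2)f''+(D-5)tf'+\lambda f=0,\qquad\lambda=(j+1)(j+D-3).
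\]
The function $\lambda f^2+(1-t^2)f'^2$ has derivative $-2(D-4)tf'^2$, so it is largest at $0$. Thus $f^2\le f(0)^2+f'(0)^2/\lambda$. For even $j$ we have $f'(0)=0$. For odd $j$ we have $f(0)=0$ and
\[
f'(0)^2=\rho_D(0)^2\,\zeta_{j,D}^2\,p_{j-1,D+2}(0)^2,\qquad\zeta_{j,D}^2\le2\lambda .
\]
In both cases the first display gives the bound.
\end{proof}

An admissible profile either agrees almost everywhere with a polynomial of degree at most $\alpha$, or equals $\gamma^\alpha\relu^\alpha(t-t_0)$ with $0<\gamma\le r$ and $|t_0|<1$. In the first case $\hat g_k=0$. In the second, put $D=d+2\alpha+2$ and integrate by parts $\alpha+1$ times using \eqref{eq:ladder}:
\[
\hat g_k=\alpha!\,\gamma^\alpha\,(p_{k-\alpha-1,D}\,\rho_D)(t_0)\prod_{i=0}^\alpha\zeta_{k-i,d+2i}^{-1}.
\]
Each $\zeta_{k-i,d+2i}^2$ has order $k(k+d)$, with constants depending on $\alpha$. Lemma~\ref{lem:sonin} gives both coefficient estimates. The estimate for $E_n^r$ follows by comparing the sums with $\int_n^\infty(2x+d)[x(x+d)]^{-\alpha-3/2}\dd x$. \qed

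\subsection{Proof of Proposition \ref{prop:smooth}}

Let $\pi_n=a_1\cdots a_np_n$ be the monic orthogonal polynomial.

(a) Interpolating $g$ at the zeros of $p_n$ leaves a pointwise error of at most $A|\pi_n|$. So $E_n(g)\le A^2\prod_{k=1}^na_k^2$. By \eqref{eq:theta} and \eqref{eq:rec},
\[
N_n\prod_{k=1}^na_k^2=\prod_{k=1}^{n-1}(1-\theta_k)^2\le\prod_{k=1}^{n-1}\frac{k+d-2}{k+d-1}=\frac{d-1}{n+d-2}.
\]
Now \eqref{eq:M} gives $M_nE_n(g)\le2A^2$.

(b) We use the conjugation method of Combes and Thomas \cite{ct}. Let $J$ be multiplication by $t$, written as a tridiagonal matrix in the basis $(p_k)$. Let $U$ be the bounded invertible diagonal matrix with entries $\exp F_{\min(k,n)}(y)$, where $F_0=0$. Put $K=UJU^{-1}$.

The off-diagonal entries of $K$ are $a_ke^{\pm\Delta_k}$, where $0\le a_k\sinh\Delta_k\le y/2$. Its antisymmetric part thus has norm at most $y$. Since $a_k\cosh\Delta_k\le1+y/2$, its symmetric part has norm at most $2+y$. So the numerical range of $K$ lies in $R_y$, and
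\[
\|(z-K)^{-1}\|\le(y'-y)^{-1}\qquad(z\in\partial R_{y'}).
\]
The contour $\partial R_{y'}$ has length $8(1+y')$. Cauchy's formula gives $\|g(K)\|\le\frac{2(1+y')}{y'-y}\max_{R_{y'}}|g|$. If $e_0$ is the coordinate vector of $p_0$, then $g(K)e_0=Ug(J)e_0=U(\hat g_k)_{k\ge0}$. This vector has norm at least $e^{F_n(y)}E_n(g)^{1/2}$.

(c) The zeros of $p_n$ are real and symmetric about $0$, so $|p_n(z)|\le|p_n(iy)|$ for $|z|\le y$. The numbers $u_k=i^{-k}\pi_k(iy)$ satisfy $u_0=1$, $u_1=y$ and $u_{k+1}=yu_k+a_k^2u_{k-1}$. For $d\ge4$ and $k\ge1$,
\begin{equation}\label{eq:ak}
4a_k^2=1-\frac{(d-2)(d-4)}{(2k+d-2)(2k+d-4)}
\end{equation}
is nondecreasing in $k$. Hence so is
\[
x_k=a_k\exp\Big(\arsinh\frac y{2a_k}\Big)=\frac y2+\sqrt{\frac{y^2}4+a_k^2}.
\]
Since $y+a_k^2/x_k=x_k\le x_{k+1}$, induction gives $0<u_n\le x_1\cdots x_n$. Dividing by $a_1\cdots a_n$ proves the claim. \qed

\section{Missing proofs of Section \ref{sec:width}}

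\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

We add wave packets to the ReLU. Each neuron built from one packet has a narrow spectrum, but the location of that spectrum moves with $(\gamma,b)$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For an integer $K\ge1$, let $\psi_K(u)=\chi(\sqrt Ku)\cos(Ku)$. Then $|\psi_K'|\lesssim K$ and $|\psi_K''+K^2\psi_K|\lesssim K^{3/2}$.

\paragraph*{One packet.}
For $d=3$ we have $M_n=(n+1)^2$. The operator $\cL g=-((1-t^2)g')'$ is symmetric on $C^2[-1,1]$ and satisfies $\cL p_k=k(k+1)p_k$.

Let $g(t)=\psi_K(\gamma t+b)$ with $0<\gamma\le1$. It vanishes outside an interval $I\subset[-1,1]$ of length at most $2K^{-1/2}/\gamma$. Choose $t_0\in I$ and put $z=K^2\gamma^2(1-t_0^2)$. On $I$,
\[
(\cL-z)g=K^2\gamma^2(t_0^2-t^2)g+O(\gamma K^{3/2})=O(\gamma K^{3/2}).
\]
Squaring and integrating over $I$ gives
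\begin{equation}\label{eq:packet}
\sum_k\big(k(k+1)-z\big)^2\hat g_k^2\lesssim K^{5/2}.
\end{equation}

Let $D\ge K$. The degrees with $|k(k+1)-z|\le D$, if there are any, form an interval $[k_1,k_2]$. Since $z\le K^2$, their total multiplicity is
\[
(k_2+1)^2-k_1^2\le2D+2\sqrt{z+D}+1\le6D .
\]
For $m\ge6K$, take $D=m/6$ and remove these eigenvalues. Then \eqref{eq:packet} gives $\Lambda(m;g)\lesssim K^{5/2}m^{-2}$. Also $\Lambda(m;g)\le1$ for every $m$. Hence, for all $m\ge0$,
\begin{equation}\label{eq:packet2}
\Lambda(m;g)\lesssim\min\{1,K^{5/2}(m+1)^{-2}\}\le K^{15/8}(m+1)^{-3/2}.
\end{equation}
This is also trivially true for $\gamma=0$.

For $(\gamma,b)=(1,0)$, take $t_0=0$, so that $z=K^2$. By \eqref{eq:packet}, $\sum_{k<K/2}\hat g_k^2\lesssim K^{-3/2}$, whereas $\int g^2\rho_3\asymp K^{-1/2}$. Thus, for large even $K$,
\begin{equation}\label{eq:packet3}
E_{K/2}(\psi_K)\gtrsim K^{-1/2}.
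\end{equation}

\paragraph*{The activation.}
Let $\psi=\sum_{j\ge1}K_j^{-1}\psi_{K_j}$ and $\sigma=\relu+\psi$, where the $K_j$ are large and rapidly increasing multiples of $4$. The number $\Lambda(m;g)^{1/2}$ is the error of best $m$-term approximation in $\ell^2$ of a sequence that depends linearly on $g$. Therefore
\begin{equation}\label{eq:subadd}
\Lambda\Big(\sum_jm_j;\sum_jg_j\Big)^{1/2}\le\sum_j\Lambda(m_j;g_j)^{1/2}.
\end{equation}
Take $m_j=\lfloor2^{-j}m\rfloor$. By \eqref{eq:packet2}, every admissible profile $g$ of $\psi$ satisfies
\[
\Lambda(m;g)^{1/2}\lesssim m^{-3/4}\sum_j2^{3j/4}K_j^{-1/16}.
\]
We can make the last sum as small as we like.

By Proposition~\ref{prop:relu}, all admissible ReLU profiles satisfy $\Lambda(m;g)\lesssim m^{-3/2}$. The profile $\relu(t)$ has eigenvalues of order $k^{-5}$ at even degrees $k\ge2$. It thus has at least $2m$ eigenvalues of size $\gtrsim m^{-5/2}$, so $\Lambda(m;\relu)\gtrsim m^{-3/2}$. Applying \eqref{eq:subadd} to $\sigma=\relu+\psi$ and to $\relu=\sigma-\psi$ gives $\Lambda_1(m)\asymp m^{-3/2}$.

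Finally, let $n=K_j/2$. Use \eqref{eq:packet3} for the $j$th packet, Proposition~\ref{prop:relu} for the ReLU, and $E_n(g)\le n^{-4}\int(\cL g)^2\rho_3$ for the earlier packets. This gives
\[
E_n(\sigma)^{1/2}\ge cK_j^{-5/4}-CK_j^{-3/2}-C_jK_j^{-2}-\sum_{i>j}K_i^{-1},
\]
where $C_j$ depends only on $K_1,\dots,K_{j-1}$. If the sequence increases fast enough, the right side is at least $\frac c2K_j^{-5/4}$ for every $j$. For $m=K_j^2/8\le M_n/2$, Theorem~\ref{thm:main}(i) yields $\omega_m(\cN^1)\gtrsim K_j^{-5/2}\asymp m^{-5/4}$. \qed

\subsection{Proof of Theorem \ref{thm:exponent}}\label{app:exponent}

Set
\[
\ell(u)=\log(1+1/u),\quad \varphi_y(u)=2\arsinh\Big(y\cosh\frac{\ell(u)}2\Big),\quad H(s)=\int_0^s\ell,\quad I_y(s)=\int_0^s\varphi_y .
\]
Then \eqref{eq:beta} reads $\beta_*(y)=\inf_sI_y(s)/H(s)$. The derivative of $\varphi_y$ with respect to $\ell$ lies in $(0,1)$. So $\varphi_y$ is decreasing in $u$, and $\varphi_y-\ell$ is increasing in $u$, with limit $2\log y$ as $u\to0$. By concavity of $\arsinh$ on $[0,\infty)$, we have $\beta_*(y)\le\beta_*(y')\le(y'/y)\beta_*(y)$ for $y<y'$. Hence $\beta_*$ is continuous.

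Let $d\ge5$ and $D=d-4$. The fraction in \eqref{eq:ak} lies between $(2k/D+1)^{-2}$ and $(2k/d+1)^{-2}$. Since $\cosh^{-2}(\ell(u)/2)=1-(2u+1)^{-2}$, we obtain
\begin{equation}\label{eq:sandwich}
\varphi_y(k/D)\le2\arsinh\frac y{2a_k}\le\varphi_y(k/d).
\end{equation}

\paragraph*{Part (iii).}
The lower bound follows from $\arsinh(y\cosh x)\ge\min(1,y)\,x$ for $x\ge0$. The limit of $\varphi_y-\ell$ at $0$ shows that $I_y(s)/H(s)\to1$ as $s\to0$. It also shows that $I_y(s)<H(s)$ for small $s$ when $y<1$. Finally, $\arsinh x\le x$ gives $I_y(s)\le2y\sqrt{s(s+1)}$. At $s=1/3$ this yields $\beta_*(y)\le4y/(4\log4-3\log3)<1.78\,y$.

\paragraph*{Part (i).}
Choose $y<y'<\delta/r$ with $\beta<\beta_*(y)$. The profiles in $\cG_r$ are holomorphic near $R_{y'}$ and uniformly bounded on it. By Proposition~\ref{prop:smooth}(b), $E_n^r\le Ce^{-2F_n(y)}$. In view of Theorem~\ref{thm:main}(i) and $M_{n(m)}>m$, it suffices to prove
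\begin{equation}\label{eq:goal}
2F_n(y)\ge\beta\log M_n-C\qquad\text{for all } n\ge1,\ d\ge2 .
\end{equation}

For $d\ge5$, let
\[
L=D\,H(n/D)=n\log(1+D/n)+D\log(1+n/D)\ge\min(n,D)\log2 .
\]
By Stirling's formula, the sum $\sum_{k=1}^n\ell(k/D)=\log\binom{n+D}n$ lies between $L-\frac12\log L-C$ and $L$. Using \eqref{eq:sandwich} and the monotonicity of $\varphi_y-\ell$, we get
\[
2F_n(y)\ge D\int_0^{n/D}(\varphi_y-\ell)+\log\binom{n+D}n\ge\beta_*(y)L-\tfrac12\log L-C .
\]
On the other hand, \eqref{eq:M} gives
\[
\log M_n\le\log2+\sum_{k=1}^n\log\Big(1+\frac{D+3}k\Big)\le\log2+(1+3/D)L .
\]
These bounds prove \eqref{eq:goal} for all $d$ with $(1+3/D)\beta\le(\beta+\beta_*(y))/2$. In each of the finitely many remaining dimensions, $F_n(y)\ge n\arsinh(y/2)$, while $M_n$ grows polynomially in $n$. So \eqref{eq:goal} holds there too.

\paragraph*{Part (ii).}
We adapt the proof of Bernstein's inverse theorem, letting the dimension grow with the degree. Suppose that the bound holds with some $\beta>\beta_*(\delta/r)$. Choose $y>\delta/r$ and $s>0$ with $I_y(s)<\beta H(s)$.

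Let $g(t)=\sigma(rt)$ and $n_d=\lceil sd\rceil$. Let $Q_d$ be the projection of $g$ in $L^2(\rho_d)$ onto the polynomials of degree less than $n_d$. By Stirling's formula, $\log M_{n_d}=H(s)d+o(d)$. Theorem~\ref{thm:main}(i) with $m=\lfloor M_{n_d}/2\rfloor$ gives
\begin{equation}\label{eq:Qd}
\int(g-Q_d)^2\rho_d\le2\omega_m(\cN^r)\le e^{-\beta H(s)d+o(d)}.
\end{equation}
Since $\rho_{d+2}\le2\rho_d$, the same exponential bound holds for $\int(Q_{d+2}-Q_d)^2\rho_{d+2}$.

By Proposition~\ref{prop:smooth}(c), \eqref{eq:sandwich} and the monotonicity of $\varphi_y$, we have $|p_{k,d}(z)|^2\le e^{dI_y(s)}$ for $k<n_d$ and $|z|\le y$. Expand $Q_{d+2}-Q_d$ in the basis $(p_{k,d+2})$ and apply the Cauchy--Schwarz inequality:
\[
\max_{|z|\le y}|Q_{d+2}(z)-Q_d(z)|^2\le e^{-(\beta H(s)-I_y(s))d+o(d)}.
\]
So, along even $d$, the polynomials $Q_d$ converge uniformly to a function $Q$ that is holomorphic on $|z|<y$.

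On $[-\epsilon,\epsilon]$ we have $\rho_d\gtrsim(1-\epsilon^2)^{d/2}$. For small $\epsilon$, \eqref{eq:Qd} then shows that $Q_d\to g$ in $L^2[-\epsilon,\epsilon]$. Hence $Q=g$ near $0$. The Taylor series of $\sigma$ therefore has radius at least $ry>\delta$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:large}}\label{app:large}

All constants here depend only on $\sigma$. Let $p\ge0$ be an integer with $|\sigma(u)|\le C(1+|u|)^p$. The idea is to average over the bias so as to remove the low frequencies of $\sigma$.

Since $\sigma$ is not a polynomial, its distributional Fourier transform is not supported in $\{0\}$. So there is a Schwartz function $\phi$, whose Fourier transform has compact support in $\RR\setminus\{0\}$, such that $f=\sigma*\phi$ satisfies $f(0)\ne0$. Passing to the real or imaginary part, we may take $\phi$ real.

For $j\ge1$, define $\phi_j$ by dividing the Fourier transform of $\phi$ by $(i\xi)^j$. The quotient has fixed compact support, and its derivatives up to order $p+2$ are bounded by $C^j$. Hence $|\phi_j(u)|\le C^j(1+|u|)^{-p-2}$, after enlarging $C$. The functions $f_j=\sigma*\phi_j$ thus satisfy
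\[
f_j^{(j)}=f,\qquad|f_j(u)|\le C_1^j(1+|u|)^p .
\]

Put $R=r/\sqrt d$, which we may assume large. Let $\epsilon=\min\{1/4,\,1/(64C_1^2)\}$ and $n=\lfloor\epsilon R^2\rfloor$. Since $R^2\le d$, we have $1\le n\le d/4$. Let $g(t)=f(rt/2)$. As $f(0)\ne0$ and $\rho_d\gtrsim\sqrt d$ on $|t|\le1/(2\sqrt d)$,
\begin{equation}\label{eq:mass}
\int g^2\rho_d\ge c/R .
\end{equation}

We have $g=G^{(n)}$, where $G(t)=(2/r)^nf_n(rt/2)$. Integrating by parts $n$ times with \eqref{eq:ladder} gives
\[
\hat g_k=\Big(\prod_{i=1}^n\zeta_{k+i,d-2i}\Big)\int G\,p_{k+n,d-2n}\,\rho_{d-2n}.
\]
For $k<n$, each $\zeta_{k+i,d-2i}^2$ is at most $8nd$. Also $\int(1+r|t|)^{2p}\rho_{d-2n}\le CR^{2p}$, because $d-2n\ge d/2$. Bessel's inequality yields
\[
\sum_{k<n}\hat g_k^2\le(8nd)^n\int G^2\rho_{d-2n}\le C\Big(\frac{32C_1^2nd}{r^2}\Big)^nR^{2p}\le C2^{-n}R^{2p}.
\]
For large $R$, this and \eqref{eq:mass} give $E_n(g)\ge c/(2R)$.

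Now write $g(t)=\int\sigma(rt/2-b)\phi(b)\dd b$. For $|b|\le r/2$, the profile $t\mapsto\sigma(rt/2-b)$ belongs to $\cG_r$. The integral over $|b|>r/2$ is at most $C/r$ in absolute value on $[-1,1]$, since $\phi$ is a Schwartz function. By Minkowski's inequality,
\[
E_n(g)^{1/2}\le\|\phi\|_{L^1}(E_n^r)^{1/2}+C/r .
\]
As $r\ge R$, it follows that $E_n^r\ge c'/R$ for large $R$.

Finally, $M_n\ge(d/n)^n\ge(2d/r)^{2n}\ge2(2d/r)^n$. Theorem~\ref{thm:main}(i) therefore gives $\omega_m(\cN^r)\ge c'/(2R)$ for all $m\le(2d/r)^n$. Since $n\ge\epsilon r^2/(2d)$, the theorem follows. \qed

\end{document}
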